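\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\Zer}{\mathcal{Z}}
\newcommand{\CAT}{\textup{CAT}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[An elementary proof for the proximal point method]
{An elementary proof of the proximal point theorems for monotone vector fields in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of the existence and convergence theorems of Chaipunya and Kohsaka for the proximal point method and its two variants in Hadamard spaces. For the proximal point method itself, we use only one inequality between resolvents, the triangle inequality, and completeness. No theorem on asymptotic centers, weak compactness, or demiclosedness is needed.
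\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a maximal monotone operator in a real Hilbert space. Convex minimization problems and variational inequalities are special cases of the inclusion
\begin{equation}\label{eq:zero}
0\in Au.
\end{equation}
The proximal point method of Martinet~\cite{Mar} and Rockafellar~\cite{Roc} approaches \eqref{eq:zero} by iterating the resolvents $J_\lambda=(I+\lambda A)^{-1}$:
\[
x_{n+1}=J_{\lambda_n}x_n\quad(n=1,2,\dots).
\]
For $\inf_n\lambda_n>0$, Rockafellar showed that $\{x_n\}$ is bounded exactly when \eqref{eq:zero} is solvable, and that it then converges weakly to a solution. Br\'ezis and Lions~\cite{BL} showed that $\sum_n\lambda_n^2=\infty$ suffices for the convergence.

Ba\v{c}\'ak~\cite{Bac} carried the method to convex functions on Hadamard spaces, and Kimura and Kohsaka~\cite{KK} treated two variants of it there. Monotone operators in these spaces were considered by Khatibzadeh and Ranjbar~\cite{KR}. Leu\c{s}tean, Nicolae, and Sipo\c{s}~\cite{LNS} and Sipo\c{s}~\cite{Sip1,Sip2} developed a convergence theory for abstract families of resolvents.

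In 2026, building on~\cite{CKK}, Chaipunya and Kohsaka~\cite[Theorem~5.1]{CK} extended the theorems of Rockafellar and of Br\'ezis and Lions to monotone vector fields in Hadamard spaces. They find a zero by minimizing an upper limit of weighted means of squared distances, using a theorem from~\cite{KK}. Their convergence proof, like that of~\cite[Theorem~3.13]{LNS}, has four main ingredients: nonexpansiveness of resolvents, which comes from the four-point Cauchy--Schwarz inequality; existence and uniqueness of asymptotic centers; a demiclosedness argument; and an Opial-type convergence criterion. For the variants they also use $\Delta$-compactness, $\Delta$-lower semicontinuity, the projection theorem, and two lemmas on real sequences.

Our purpose is to prove all four existence and convergence theorems of~\cite{CK} without any of these tools. We compare the iterates with the curve $\mu\mapsto J_\mu v$. A bounded orbit forces this curve to be bounded, by a telescoping sum. A bounded curve is Cauchy as $\mu\to\infty$, and its limit $Pv$ is a zero. The sequence $\{Px_n\}$ is Cauchy too, and adding two inequalities shows that its limit satisfies the definition of the $\Delta$-limit of $\{x_n\}$.

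The resolvent inequality and the two Cauchy arguments are known. We credit them where they occur and prove them in full. Our contribution is to show that they replace all the tools listed above, through the estimates \eqref{eq:center}, \eqref{eq:telescope}, and \eqref{eq:anchor}.

\section{Preliminaries}

Throughout, $(X,\rho)$ is an Hadamard space, that is, a complete $\CAT(0)$ space. We write $\gamma_{x,y}$ for the unit speed geodesic from $x$ to $y$. For $\alpha\in[0,1]$, the point $\alpha x\oplus(1-\alpha)y=\gamma_{x,y}\bigl((1-\alpha)\rho(x,y)\bigr)$ satisfies the $\CAT(0)$ inequality
\begin{equation}\label{eq:CN}
\rho\bigl(\alpha x\oplus(1-\alpha)y,z\bigr)^2
\le\alpha\rho(x,z)^2+(1-\alpha)\rho(y,z)^2-\alpha(1-\alpha)\rho(x,y)^2
\end{equation}
for every $z\in X$; see~\cite{BacBook}. We need \eqref{eq:CN} only in Section~\ref{sec:variants}.

A bounded sequence $\{x_n\}$ is \emph{$\Delta$-convergent} to $p$ if, for every subsequence $\{x_{n_i}\}$, the point $p$ is the only minimizer of $v\mapsto\limsup_i\rho(v,x_{n_i})$ on $X$.

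\section{Tangent spaces}

We recall the definitions used in~\cite{CK}. For $x,y\ne p$, the comparison angle $\overline{\angle}_p(x,y)\in[0,\pi]$ is determined by
\[
2\rho(p,x)\rho(p,y)\cos\overline{\angle}_p(x,y)=\rho(p,x)^2+\rho(p,y)^2-\rho(x,y)^2.
\]
The $\CAT(0)$ condition makes $\overline{\angle}_p\bigl(\gamma_{p,x}(s),\gamma_{p,y}(t)\bigr)$ nondecreasing in $s$ and $t$; see~\cite[Proposition~II.3.1]{BH}. Its limit as $s,t\downarrow0$ is the Alexandrov angle $\angle_p(x,y)$, so that $\angle_p(x,y)\le\overline{\angle}_p(x,y)$.

The tangent space $T_pX$ consists of the vectors $\alpha\gamma_{p,x}$ with $\alpha\ge0$ and $x\in X$. Such a vector has length $\alpha\rho(p,x)$. All vectors of length zero are identified and denoted by $0_p$. Two vectors of the same positive length are identified when their geodesics make angle zero. One sets
\[
g_p(\alpha\gamma_{p,x},\beta\gamma_{p,y})=\alpha\beta\rho(p,x)\rho(p,y)\cos\angle_p(x,y),
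\]
read as $0$ if $x=p$ or $y=p$. The inequality between the two angles gives
\begin{equation}\label{eq:cos}
2g_p(\alpha\gamma_{p,x},\gamma_{p,y})\ge\alpha\bigl(\rho(p,x)^2+\rho(p,y)^2-\rho(x,y)^2\bigr),
\end{equation}
where both sides vanish if $x=p$ or $y=p$.

\section{Monotone vector fields and resolvents}

A vector field $A$ assigns a set $Ax\subset T_xX$ to each $x\in X$. It is \emph{monotone} if
\[
g_a(a^*,\gamma_{a,b})+g_b(b^*,\gamma_{b,a})\le0
\qquad(a,b\in X,\ a^*\in Aa,\ b^*\in Ab).
\]
It satisfies the \emph{surjectivity condition} if, for all $\lambda>0$ and $x\in X$, the inclusion $\lambda^{-1}\gamma_{a,x}\in Aa$ has a solution $a$. The \emph{resolvent} $J_\lambda$ sends $x$ to this solution, which is unique by the next lemma. From now on, $A$ is a monotone vector field satisfying the surjectivity condition, and $\Zer(A)=\{z\in X:0_z\in Az\}$.

We begin by writing monotonicity in terms of distances. Inequality \eqref{eq:basic} is the joint $(P_2)$ property of~\cite{LNS}; it is also~\cite[Lemma~4.2(i)]{CK}.

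\begin{lemma}\label{lem:basic}
Each $J_\lambda$ is single-valued, with fixed point set $\Zer(A)$. If $a=J_\lambda x$ and $b=J_\mu v$, then
\begin{align}
\rho(v,b)^2+\rho(b,a)^2-\rho(v,a)^2
&\le\frac{\mu}{\lambda}\bigl(\rho(x,b)^2-\rho(x,a)^2-\rho(a,b)^2\bigr)\label{eq:basic}\\
&\le\frac{2\mu}{\lambda}\rho(x,a)\rho(a,b).\label{eq:slope}
\end{align}
In particular,
\begin{equation}\label{eq:fejer}
\rho(x,J_\lambda x)^2+\rho(J_\lambda x,z)^2\le\rho(x,z)^2
\qquad\bigl(x\in X,\ z\in\Zer(A)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Take any $a,b$ with $\lambda^{-1}\gamma_{a,x}\in Aa$ and $\mu^{-1}\gamma_{b,v}\in Ab$. By monotonicity and \eqref{eq:cos},
\[
\frac{\rho(a,x)^2+\rho(a,b)^2-\rho(x,b)^2}{\lambda}
+\frac{\rho(b,v)^2+\rho(b,a)^2-\rho(v,a)^2}{\mu}\le0.
\]
This is \eqref{eq:basic}, and for $v=x$ and $\mu=\lambda$ it forces $a=b$. Inequality \eqref{eq:slope} follows from $\rho(x,b)\le\rho(x,a)+\rho(a,b)$. Since $\lambda^{-1}\gamma_{z,z}=0_z$, the fixed points of $J_\lambda$ are the zeros of $A$. Putting $v=b=z$ in \eqref{eq:basic} gives \eqref{eq:fejer}.
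\end{proof}

The next lemma is due in this generality to Sipo\c{s}~\cite[Section~5]{Sip1}, who traces the argument to Minty and to Halpern~\cite{Hal}.

\begin{lemma}\label{lem:curve}
Let $v\in X$.
\begin{enumerate}
\item[(i)] If $\{J_\mu v\}_{\mu>0}$ is bounded, then $Pv=\lim_{\mu\to\infty}J_\mu v$ exists and lies in $\Zer(A)$.
\item[(ii)] If $\Zer(A)\ne\emptyset$, then $\{J_\mu v\}_{\mu>0}$ is bounded and
\begin{equation}\label{eq:proj}
\rho(v,Pv)^2+\rho(Pv,z)^2\le\rho(v,z)^2\qquad\bigl(z\in\Zer(A)\bigr).
\end{equation}
Thus $P$ is the metric projection onto $\Zer(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $x=v$ and $\lambda>\mu$ in \eqref{eq:basic}, and call its left side $e$. The right side is at most $(\mu/\lambda)e$. Hence $e\le0$, that is,
\[
\rho(J_\mu v,J_\lambda v)^2\le\rho(v,J_\lambda v)^2-\rho(v,J_\mu v)^2.
\]
The bounded function $\lambda\mapsto\rho(v,J_\lambda v)^2$ is therefore nondecreasing, and $J_\lambda v$ is Cauchy as $\lambda\to\infty$. Let $p$ be its limit. For any fixed $\mu>0$, apply \eqref{eq:slope} to $a=J_\lambda v$ and $b=J_\mu p$, and let $\lambda\to\infty$. We get $2\rho(p,J_\mu p)^2\le0$, so $p\in\Zer(A)$.

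(ii) Inequality \eqref{eq:fejer} with $x=v$ bounds the curve, and becomes \eqref{eq:proj} as $\lambda\to\infty$.
\end{proof}

The last lemma checks $\Delta$-convergence straight from its definition. Its first step is the convergence of the projections of a Fej\'er monotone sequence. In Hilbert spaces this step is classical, as is the resulting formula for the weak limit; see~\cite{TT} and~\cite[Fact~2.1]{BDM}.

\begin{lemma}\label{lem:Delta}
Let $\{x_n\}\subset X$, $\lambda_n>0$, and $r_n=\rho(x_n,J_{\lambda_n}x_n)$. Assume that $\Zer(A)\ne\emptyset$, that $\{\rho(x_n,z)\}$ is nonincreasing for every $z\in\Zer(A)$, and that $r_n\to0$ and $r_n/\lambda_n\to0$. Then $p=\lim_nPx_n$ exists, $p\in\Zer(A)$, and both $\{x_n\}$ and $\{J_{\lambda_n}x_n\}$ are $\Delta$-convergent to $p$.
\end{lemma}

\begin{proof}
For $m\ge n$, inequality \eqref{eq:proj} and the hypothesis give
\[
\rho(x_m,Px_m)^2+\rho(Px_m,Px_n)^2\le\rho(x_m,Px_n)^2\le\rho(x_n,Px_n)^2.
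\]
So $\{\rho(x_n,Px_n)\}$ is nonincreasing and $\{Px_n\}$ is Cauchy. Let $p$ be its limit.

Fix a subsequence of the bounded sequence $\{x_n\}$ and put
\[
\varphi(v)=\limsup_{i\to\infty}\rho(v,x_{n_i})^2
=\limsup_{i\to\infty}\rho(v,J_{\lambda_{n_i}}x_{n_i})^2\qquad(v\in X).
\]
The two expressions agree because $r_n\to0$, and $\sqrt{\varphi}$ is $1$-Lipschitz. Since $r_n/\lambda_n\to0$, inequality \eqref{eq:slope} for $a=J_{\lambda_{n_i}}x_{n_i}$ and $b=J_\mu v$ yields $\rho(v,J_\mu v)^2+\varphi(J_\mu v)\le\varphi(v)$. Letting $\mu\to\infty$, we obtain
\[
\rho(v,Pv)^2+\varphi(Pv)\le\varphi(v).
\]
Since $Px_{n_i}\to p$, inequality \eqref{eq:proj} for the point $x_{n_i}$ and the zero $Pv$ yields
\[
\varphi(p)+\rho(p,Pv)^2\le\varphi(Pv).
\]
The sum of these two inequalities is
\begin{equation}\label{eq:center}
\varphi(p)+\rho(p,Pv)^2+\rho(Pv,v)^2\le\varphi(v)\qquad(v\in X).
\end{equation}
For $v=p$ this says that $p=Pp\in\Zer(A)$. For $v\ne p$ it gives $\varphi(p)<\varphi(v)$, as $\Delta$-convergence requires.
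\end{proof}

\section{The proximal point method}

We can now prove the main theorem, which is~\cite[Theorem~5.1]{CK} with the limit identified.

\begin{theorem}\label{thm:main}
Let $A$ be a monotone vector field with the surjectivity condition on an Hadamard space $X$. Given $x_1\in X$ and positive numbers $\lambda_n$, put $x_{n+1}=J_{\lambda_n}x_n$ for $n\ge1$.
\begin{enumerate}
\item[(i)] When $\sum_n\lambda_n=\infty$, boundedness of $\{x_n\}$ is equivalent to $\Zer(A)\ne\emptyset$.
\item[(ii)] When $\sum_n\lambda_n^2=\infty$ and $\Zer(A)\ne\emptyset$, the sequence $\{x_n\}$ is $\Delta$-convergent to the zero $\lim_nPx_n$ of $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $r_n=\rho(x_n,x_{n+1})$. For every $z\in\Zer(A)$, inequality \eqref{eq:fejer} reads
\begin{equation}\label{eq:descent}
r_n^2+\rho(x_{n+1},z)^2\le\rho(x_n,z)^2.
\end{equation}

(i) If a zero exists, then $\{x_n\}$ is bounded by \eqref{eq:descent}. Conversely, choose $v\in X$ and $R\ge0$ with $\rho(v,x_n)\le R$ for all $n$. Fix $\mu>0$. Inequality \eqref{eq:basic} for $a=J_{\lambda_n}x_n$ and $b=J_\mu v$ implies
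\begin{equation}\label{eq:telescope}
\lambda_n\bigl(\rho(v,b)^2-R^2\bigr)\le\mu\bigl(\rho(x_n,b)^2-\rho(x_{n+1},b)^2\bigr).
\end{equation}
The partial sums of the right side are at most $\mu\rho(x_1,b)^2$, while $\sum_n\lambda_n=\infty$. Hence $\rho(v,J_\mu v)\le R$. As $\mu$ was arbitrary, Lemma~\ref{lem:curve}(i) provides a zero.

(ii) By \eqref{eq:descent}, the distance from $x_n$ to each zero is nonincreasing, and $\sum_nr_n^2<\infty$. To apply Lemma~\ref{lem:Delta}, it remains to see that $r_n/\lambda_n\to0$. Here we follow Br\'ezis and Lions~\cite{BL}. Inequality \eqref{eq:slope} for $a=J_{\lambda_n}x_n$ and $b=J_{\lambda_{n+1}}a$ is
\[
2r_{n+1}^2\le\frac{2\lambda_{n+1}}{\lambda_n}r_nr_{n+1}.
\]
So $\{r_n/\lambda_n\}$ is nonincreasing. Its limit $c$ satisfies $c^2\sum_{n\le N}\lambda_n^2\le\sum_nr_n^2<\infty$ for all $N$, whence $c=0$.
\end{proof}

\begin{remark}\label{rem:metric}
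Curvature was used only to derive \eqref{eq:basic}. The proof therefore applies unchanged to any family $\{J_\lambda\}_{\lambda>0}$ of self-mappings of a complete metric space that satisfies \eqref{eq:basic}, with the set of common fixed points in place of $\Zer(A)$.
\end{remark}

\section{Two modified proximal point methods}\label{sec:variants}

The same three lemmas cover both variants. In this section $\{\lambda_n\}$ is a sequence of positive numbers, and we write
\[
y_n=J_{\lambda_n}x_n,\qquad r_n=\rho(x_n,y_n).
\]
The first variant is of Mann type, and the result is~\cite[Theorem~6.1]{CK}.

\begin{theorem}\label{thm:Mann}
Let $X$ and $A$ be as in Theorem~\ref{thm:main}, and let $\alpha_n\in[0,1)$ satisfy $\sum_n(1-\alpha_n)\lambda_n=\infty$. Given $x_1\in X$, put $x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)y_n$ for $n\ge1$.
\begin{enumerate}
\item[(i)] Boundedness of $\{y_n\}$ is equivalent to $\Zer(A)\ne\emptyset$.
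\item[(ii)] When $\Zer(A)\ne\emptyset$, $\sup_n\alpha_n<1$, and $\inf_n\lambda_n>0$, the sequences $\{x_n\}$ and $\{y_n\}$ are $\Delta$-convergent to the same zero of $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:CN}, every $b\in X$ satisfies
\begin{equation}\label{eq:Mann-a}
(1-\alpha_n)\bigl(\rho(x_n,b)^2-\rho(y_n,b)^2\bigr)\le\rho(x_n,b)^2-\rho(x_{n+1},b)^2.
\end{equation}
Together with \eqref{eq:fejer}, this gives
\begin{equation}\label{eq:Mann-b}
(1-\alpha_n)r_n^2+\rho(x_{n+1},z)^2\le\rho(x_n,z)^2\qquad\bigl(z\in\Zer(A)\bigr).
\end{equation}

(i) If $z$ is a zero, then $\rho(y_n,z)\le\rho(x_n,z)\le\rho(x_1,z)$. Conversely, let $\rho(v,y_n)\le R$ for all $n$, and let $b=J_\mu v$. From \eqref{eq:basic} with $a=y_n$ and from \eqref{eq:Mann-a},
\[
(1-\alpha_n)\lambda_n\bigl(\rho(v,b)^2-R^2\bigr)\le\mu\bigl(\rho(x_n,b)^2-\rho(x_{n+1},b)^2\bigr).
\]
Summing over $n$ shows that $\rho(v,J_\mu v)\le R$ for every $\mu>0$, and Lemma~\ref{lem:curve}(i) provides a zero.

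(ii) By \eqref{eq:Mann-b}, the distance from $x_n$ to each zero is nonincreasing, and $r_n\to0$ because $\sup_n\alpha_n<1$. Then $r_n/\lambda_n\to0$ as well, and Lemma~\ref{lem:Delta} applies.
\end{proof}

The second variant is of Halpern type. The next result contains both~\cite[Theorem~6.3]{CK} and~\cite[Theorem~6.5]{CK}. Indeed, each of them has $\inf_n\lambda_n>0$, in which case $\alpha_n\to0$ implies $\alpha_n/\lambda_n^2\to0$.

Comparing Halpern iterates with an approximating curve is a classical idea~\cite{Hal,ST}. Sipo\c{s}~\cite[Theorem~3.4]{Sip2} combined it with a subsequence argument to treat $\inf_n\lambda_n>0$. Estimate \eqref{eq:anchor} below makes subsequences unnecessary. It also permits $\lambda_n\to0$; for vanishing parameters in related Hilbert space iterations, see~\cite{Van}.

\begin{theorem}\label{thm:Halpern}
Let $X$ and $A$ be as in Theorem~\ref{thm:main}, and let $\alpha_n\in[0,1]$. Given $v,x_1\in X$, put $x_{n+1}=\alpha_nv\oplus(1-\alpha_n)y_n$ for $n\ge1$.
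\begin{enumerate}
\item[(i)] When $\lambda_n\to\infty$, boundedness of $\{y_n\}$ is equivalent to $\Zer(A)\ne\emptyset$.
\item[(ii)] When $\Zer(A)\ne\emptyset$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $\alpha_n/\lambda_n^2\to0$, the sequences $\{x_n\}$ and $\{y_n\}$ converge to $Pv$, the zero of $A$ nearest to $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply \eqref{eq:slope} to $a=y_n$ and $b=J_\mu v$. Its right side is at most $(\mu r_n/\lambda_n)^2+\rho(a,b)^2$, so
\begin{equation}\label{eq:anchor}
\rho(v,J_\mu v)^2\le\rho(v,y_n)^2+\frac{\mu^2}{\lambda_n^2}r_n^2\qquad(\mu>0,\ n\ge1).
\end{equation}

(i) If $z$ is a zero, then \eqref{eq:CN}, \eqref{eq:fejer}, and induction give
\[
\rho(y_n,z)\le\rho(x_n,z)\le\max\{\rho(v,z),\rho(x_1,z)\}.
\]
Conversely, let $\rho(v,y_n)\le R$ for all $n$. Then $\rho(v,x_{n+1})\le R$, so $r_n\le2R$ for $n\ge2$. Letting $n\to\infty$ in \eqref{eq:anchor}, we find $\rho(v,J_\mu v)\le R$ for every $\mu>0$. Lemma~\ref{lem:curve}(i) provides a zero.

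(ii) Put $s_n=\rho(x_n,Pv)^2$. By \eqref{eq:CN} and \eqref{eq:fejer},
\begin{equation}\label{eq:Halpern}
s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\rho(v,Pv)^2-(1-\alpha_n)\bigl(\alpha_n\rho(v,y_n)^2+r_n^2\bigr).
\end{equation}
Given $\varepsilon>0$, fix $\mu$ with $\rho(v,J_\mu v)^2>\rho(v,Pv)^2-\varepsilon$. There is $N$ such that, for $n\ge N$,
\[
\alpha_n\mu^2\le\lambda_n^2
\quad\text{and}\quad
(1-\alpha_n)\rho(v,J_\mu v)^2\ge\rho(v,Pv)^2-\varepsilon.
\]
For these $n$, estimate \eqref{eq:anchor} gives $\alpha_n\rho(v,y_n)^2+r_n^2\ge\alpha_n\rho(v,J_\mu v)^2$. Inserting this in \eqref{eq:Halpern}, we get $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\varepsilon$, and hence
\[
s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k).
\]
The product tends to $0$ since $\sum_n\alpha_n=\infty$. Thus $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to Pv$. Finally, $\rho(y_n,Pv)\le\rho(x_n,Pv)$ by \eqref{eq:fejer}.
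\end{proof}

\begin{remark}
The proximal mappings of a proper lower semicontinuous convex function on $X$ satisfy \eqref{eq:basic}, and their fixed points are its minimizers; see~\cite{LNS}. The proofs above therefore also give the corollaries on convex minimization in~\cite[Sections~5 and~6]{CK}, without passing through subdifferentials.
\end{remark}

\end{document}
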